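# A direct proof of the quadratic order and Jacobi type conditions for singular extremals

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give short, self-contained proofs of the two principal statements of Dmitruk (2008) on problems linear in the control. The first is a pair of quadratic order conditions for a weak minimum at a totally singular extremal. Necessity is proved for unique normal multipliers, and sufficiency for any multipliers, provided two coefficient matrices are Lipschitz in time. Sufficiency comes from one estimate of the second variation in two norms, without the Goh conditions, an extended critical cone, or weak limits. The second statement is the conjugate point test for the transformed quadratic form with one fixed endpoint and equality constraints. It assumes the strengthened Legendre condition, positivity in the parameter, and controllability. We derive it by completing a square, without the theory of Legendre forms.

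**Keywords:** singular extremal, weak minimum, Hoffman lemma, Euler–Jacobi equation, conjugate point

## 1. Quadratic order conditions for a weak minimum

### 1.1. Statement of the problem

The object of this paper is the following Problem A, posed on a given interval $[t_0,t_1]$:

$$\dot x=f(t,x,u):=f_0(t,x)+F(t,x)u,\qquad u\in U(t),\tag{1}$$

$$\eta_j(p)=0\ \ (j=1,\dots,\mu),\qquad \varphi_i(p)\le0\ \ (i=1,\dots,\nu),\qquad J=\varphi_0(p)\to\min.\tag{2}$$

Here $x\in\mathbb R^n$, $u\in\mathbb R^r$, $p=(x(t_0),x(t_1))$, and controls are essentially bounded. The functions $\varphi_i,\eta_j$ are of class $C^2$. The functions $f_0,F$ and their first two derivatives in $x$ are continuous in $(t,x)$.

Fix an admissible process $w^0=(x^0,u^0)$ such that, for almost all $t$, the set $U(t)$ contains a ball of fixed radius centered at $u^0(t)$. After dropping inactive constraints and shifting the cost, we have $\varphi_i(p^0)=0$ for $i=0,\dots,\nu$. A *weak minimum* is a local minimum in the norm $\|x\|_C+\|u\|_\infty$.

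Put $H=\psi f$ and $l=\sum_{i=0}^\nu\alpha_i\varphi_i+\sum_{j=1}^\mu\beta_j\eta_j$. A *collection of multipliers* is a nonzero triple $(\alpha,\beta,\psi)$ with $\alpha\ge0$ such that, along $w^0$,

$$\dot\psi=-H_x,\qquad \psi(t_0)=l_{x_0},\qquad \psi(t_1)=-l_{x_1},\qquad H_u=0.\tag{3}$$

Its Lagrange function $\mathcal L=l(p)+\int_{t_0}^{t_1}\psi(\dot x-f)\,dt$ vanishes at $w^0$. By (3), so does the first variation of $\mathcal L$.

### 1.2. The conditions and their earlier proofs

From now on $w=(x,u)$ and $p=(x(t_0),x(t_1))$ denote variations, so a neighboring process is $w^0+w$. Variations lie in the space $W$ of pairs with Lipschitz $x$ and essentially bounded $u$. Evaluate the matrices

$$A(t)=f_x,\qquad F(t)=f_u,\qquad Q(t)=-H_{xx},\qquad C(t)=-H_{ux}$$

along $w^0$. The second variation of $\mathcal L$ is

$$\Omega(w)=(l''p,p)+\int_{t_0}^{t_1}\big[(Qx,x)+2(Cx,u)\big]dt.\tag{4}$$

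Let $Z\subset W$ be the space of solutions of $\dot x=Ax+Fu$. The *critical cone* $K$ consists of all $w\in Z$ with

$$\eta_j'p=0\ \ (j=1,\dots,\mu),\qquad \varphi_i'p\le0\ \ (i=0,\dots,\nu).\tag{5}$$

The *order of minimum* is

$$\gamma(w)=|x(t_0)|^2+|y(t_1)|^2+\int_{t_0}^{t_1}|y|^2dt,\qquad y(t)=\int_{t_0}^tu\,ds.$$

The following is Theorem 1 of Dmitruk (2008), together with Remark 1 there.

**Theorem 1.** *a) Suppose that the collection of multipliers is unique up to normalization and has $\alpha_0>0$. If $w^0$ is a weak minimum, then $\Omega\ge0$ on $K$.*

*b) Take any collection of multipliers, and let $F(t)$ and $C(t)$ be Lipschitz continuous. If $\Omega\ge a\gamma$ on $K$ for some $a>0$, then $w^0$ is a weak minimum. Moreover, there is $\kappa>0$ such that $J(w^0+w)\ge\kappa\gamma(w)$ for all admissible $w^0+w$ with $\|x\|_C+\|u\|_\infty$ small enough.*

The Lipschitz assumption is stated in Section 1.3 of that paper. It holds automatically when $F$ and $F_x$ are locally Lipschitz in $(t,x)$, in particular for autonomous systems. Example 1 below shows that part b) is false if the assumption is omitted for either matrix.

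Part a) belongs to the general theory of Levitin, Milyutin and Osmolovskii (1978). The difficult part is b), because $\gamma$ gives no bound on $u$, while $\Omega$ contains $u$ and need not be bounded by a multiple of $\gamma$. It is due to Dmitruk (1977, 1978), whose proof uses the same abstract theory (see the account in Aronna et al., 2012).

Later proofs, in wider settings, are those of Aronna et al. (2012) for a scalar control with bounds and of Aronna (2018) for partially affine systems. They rewrite $\Omega$ by the transformation of Goh (1966) and remove $u$ by means of the symmetry of $CF$. They then work on a larger cone in a Hilbert space and study weak limits of normalized variations.

We keep $\Omega$ and $K$ as they are. The bilinear form of $\Omega$ is bounded when one argument is measured in a weak norm of the type $\sqrt\gamma$ and the other in a strong norm. For a competing variation $w$, the distance to $K$ is $o(\sqrt{\gamma(w)})$ *even in the strong norm*. These two facts give b) at once.

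The separate tools are known. Estimates (6) and (7) below, and integration by parts in the remainder terms, have counterparts in the last two papers. Correcting an almost critical variation by Hoffman's lemma is a standard device of the Milyutin school.

Throughout, $c$ denotes constants that do not depend on the variations.

### 1.3. Distance to a finite-faced cone

**Lemma 1.** *Let $\ell_1,\dots,\ell_k$ be linear functionals on a normed space $Y$, and let $M=\{z:\ell_i(z)\le0\text{ for all }i\}$.*

*a) For each $z\in Y$ there is $v$ such that $z-v\in M$ and $\|v\|\le c\max_i\ell_i(z)^+$.*

*b) If the $\ell_i$ are continuous and $L$ is a dense linear subspace of $Y$, then $M\cap L$ is dense in $M$.*

An equality counts here as two inequalities. Part a) is the lemma of Hoffman (1952). Part b), needed only in Section 2, is the denseness lemma of Dmitruk (2008) for normed spaces; compare Yamabe (1950).

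*Proof.* a) Passing to a complement of $\bigcap\ker\ell_i$, we may take $Y$ finite-dimensional and Euclidean. Let $z-v$ be the projection of $z$ onto $M$. Then $|v|^2=(v,z)$, and $v$ lies in the polar cone of $M$. By the theorems of Farkas and Carathéodory, $v=\sum s_i\ell_i$ with $s_i\ge0$, the sum running over a linearly independent subfamily. There are finitely many such subfamilies, so $\sum s_i\le c|v|$. Hence $|v|^2=\sum s_i\ell_i(z)\le c|v|\max_i\ell_i(z)^+$.

b) Let $z_j\in L$ tend to $z\in M$. Then $\ell_i(z_j)^+\to0$. Part a), applied in $L$, gives $v_j\to0$ with $z_j-v_j\in M\cap L$. ∎

### 1.4. Two norms in the space of variations

For $w\in W$ define the weak and the strong norm by

$$\rho(w)=|p|+\|x\|_2+|y(t_1)|+\|y\|_2,\qquad \|w\|_s=|x(t_0)|+\|\dot x\|_2+\|u\|_2,$$

and write $\varepsilon=\|x\|_C+\|u\|_\infty$. Clearly $\sqrt{\gamma(w)}\le\rho(w)\le c\|w\|_s$ and $\rho(w)\le c\varepsilon$.

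Taylor's formula gives

$$\mathcal L(w^0+w)=\tfrac12\Omega(w)+o(\rho^2(w))\qquad\text{as }\varepsilon\to0.\tag{6}$$

Indeed, the second derivative of $\mathcal L(w^0+\theta w)$ in $\theta\in[0,1]$ has the form (4), with coefficients taken at $w^0+\theta w$. The matrices $l''$ and $H_{xx}$ differ from their values at $w^0$ by $o(1)$, uniformly in $t$. The matrix $H_{ux}$ does not depend on the control, so it differs by at most $c|x(t)|$. This last difference contributes at most $c\varepsilon\|x\|_2^2$.

Denote by $\Omega(w,\tilde w)$ the symmetric bilinear form of $\Omega$, and put $d=\dot x-Ax-Fu$.

**Lemma 2.** *If $F(t)$ and $C(t)$ are Lipschitz, then for all $w,\tilde w\in W$*

$$\rho(w)\le c\big(\sqrt{\gamma(w)}+\|d\|_2\big),\tag{7}$$

$$|\Omega(w,\tilde w)|\le c\,\rho(w)\,\|\tilde w\|_s.\tag{8}$$

*Proof.* Goh's variable $\xi=x-Fy$ satisfies

$$\dot\xi=A\xi+(AF-\dot F)y+d,\qquad \xi(t_0)=x(t_0).\tag{9}$$

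By Gronwall's inequality, $\|\xi\|_C\le c(\sqrt{\gamma(w)}+\|d\|_2)$. Since $x=\xi+Fy$, we get (7). Next,

$$\Omega(w,\tilde w)=(l''p,\tilde p)+\int_{t_0}^{t_1}\big[(Qx,\tilde x)+(Cx,\tilde u)+(C\tilde x,u)\big]dt.$$

The only term containing $u$ equals

$$(C\tilde x,y)(t_1)-\int_{t_0}^{t_1}(\dot C\tilde x+C\dot{\tilde x},\,y)\,dt.$$

Now (8) follows term by term from the Cauchy–Schwarz inequality. ∎

### 1.5. Proof of sufficiency

Fix $\kappa>0$ with $\alpha_0\kappa<a/2$. Suppose that there are admissible processes $w^0+w$ with arbitrarily small $\varepsilon$ and

$$J(w^0+w)<\kappa\gamma(w).\tag{10}$$

Then $w\ne0$, so $\rho=\rho(w)>0$. By (1),

$$d=\big[f(t,x^0+x,u^0)-f(t,x^0,u^0)-Ax\big]+\big[F(t,x^0+x)-F(t,x^0)\big]u.$$

Thus $|d|\le c\varepsilon|x|$ and $\|d\|_2\le c\varepsilon\rho$. For small $\varepsilon$, estimate (7) gives

$$\rho^2\le c\,\gamma(w).\tag{11}$$

Let us move $w$ into $K$. Solve $\dot{\tilde x}=A\tilde x+d$, $\tilde x(t_0)=0$. Then $w-(\tilde x,0)\in Z$ and $\|(\tilde x,0)\|_s\le c\varepsilon\rho$. By (2) and (10), the variation $w$ violates each relation in (5) by at most $c\rho^2\le c\varepsilon\rho$. Hence $w-(\tilde x,0)$ also violates them by at most $c\varepsilon\rho$. Applying Lemma 1a) in $Z$ and adding the two corrections, we obtain $v\in W$ with

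$$w-v\in K,\qquad \|v\|_s\le c\varepsilon\rho.$$

Now (8) and the hypothesis yield

$$\Omega(w)=\Omega(w-v)+\Omega(2w-v,v)\ge a\gamma(w-v)-c\varepsilon\rho^2\ge a\gamma(w)-c\varepsilon\rho^2.$$

In the last step we used that $\sqrt\gamma$ is a seminorm and $\sqrt{\gamma(v)}\le c\varepsilon\rho$. Finally, by (10), admissibility, (6) and (11),

$$\alpha_0\kappa\,\gamma(w)\ge\alpha_0J(w^0+w)\ge\mathcal L(w^0+w)\ge\big(\tfrac a2-o(1)\big)\gamma(w).$$

Since $\gamma(w)>0$ by (11), this contradicts the choice of $\kappa$. Theorem 1b) is proved. ∎

**Remark 1.** The correction $v$ does not depend on the multipliers, and $\mathcal L$ is linear in $(\alpha,\beta)$. One may therefore choose the collection after $v$ has been found. So, if the Lipschitz assumption holds for all collections, the same proof works under a weaker hypothesis: the *maximum* of $\Omega$ over the collections with $|\alpha|+|\beta|=1$ is at least $a\gamma$ on $K$.

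### 1.6. Proof of necessity

We use the customary parabolic variation (compare Aronna et al., 2012, Theorem 3.2), shortened by the uniqueness of $\lambda=(\alpha,\beta)$.

For $z=(x,u)\in Z$ put $Gz=(\varphi'p,\eta'p)\in\mathbb R^{\nu+1}\times\mathbb R^\mu$. Consider the polyhedral cone

$$D=GZ+(\mathbb R_+^{\nu+1}\times\{0\}).$$

Its dual consists of the pairs $(\alpha,\beta)$ with $\alpha\ge0$ and $l'p=0$ on $Z$. For any pair, define $\psi$ by $\dot\psi=-\psi A$, $\psi(t_1)=-l_{x_1}$. Then on $Z$

$$l'p=(l_{x_0}-\psi(t_0))\,x(t_0)-\int_{t_0}^{t_1}\psi Fu\,dt,$$

so the condition $l'p=0$ on $Z$ is equivalent to (3). The dual cone is thus the ray of $\lambda$, and $D=\{\zeta:(\lambda,\zeta)\ge0\}$. Also, the $\eta$-part of $G$ is onto $\mathbb R^\mu$, since no collection has $\alpha=0$. Fix a subspace $Z_0\subset Z$ on which it is bijective.

Let $\Phi(z)$ be the value of $(\varphi,\eta)$ on the solution of the differential equation in (1) with control $u^0+u$ and initial state $x^0(t_0)+x(t_0)$. By smooth dependence on parameters, $\Phi$ is of class $C^2$ near zero on each finite-dimensional subspace of $Z$, and $\Phi'(0)=G$. The process generated by $sz$ is $w^0+sz+O(s^2)$, uniformly in $t$. Hence, by (6),

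$$\Phi(sz)=sGz+s^2\zeta+o(s^2),\qquad\text{where }(\lambda,\zeta)=\tfrac12\Omega(z).$$

Suppose that $z\in K$ and $\Omega(z)<0$. Then $-\zeta$ is an interior point of $D$. So there is $z_1\in Z$ for which $Gz_1+\zeta$ has negative $\varphi$-components and zero $\eta$-components. The $\eta$-part of $\Phi(sz+s^2z_1)$ is then $o(s^2)$. By the implicit function theorem, there is $z_2(s)=o(s^2)$ in $Z_0$ such that the $\eta$-part of

$$\Phi(sz+s^2z_1+z_2(s))=sGz+s^2(Gz_1+\zeta)+o(s^2)$$

vanishes. For small $s>0$ all its $\varphi$-components are negative. We have found admissible processes tending uniformly to $w^0$ with $J<0$, which proves Theorem 1a). ∎

**Example 1.** Mere continuity of $F(t)$ or of $C(t)$ is not enough in Theorem 1b). Take the interval $[0,2\pi]$, $U=\mathbb R$, $w^0=0$, and

$$k(t)=\sum_{j\ge1}2^{-j}\big(\cos(8^jt)+\sin(2\cdot8^jt)\big).$$

In both problems below, $\dot x_1=u$ and $x_1(0)=x_2(0)=x_3(0)=0$.

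(i) Let $\dot x_2=ku$, $\dot x_3=x_1^2$, and $J=(x_1^2+x_3-x_2^3)(2\pi)$. Here $C(t)=0$.

(ii) Let $\dot x_2=kx_1u$, $\dot x_3=x_1^2-kx_4u$, $\dot x_4=0$, $x_4(0)=x_2(2\pi)$, and $J=(x_1^2+x_3)(2\pi)$. Here $F(t)$ is constant.

In each case the multipliers are unique up to normalization: $\alpha_0=1$, $\psi_3=-1$, and the other $\psi_i$ vanish. Also $\Omega=2\gamma$ on $K$. But the control $u=\delta\cos(8^jt)$ gives, respectively,

$$J=\pi\delta^2\,64^{-j}-\pi^3\delta^3\,8^{-j},\qquad J=\pi\delta^2\,64^{-j}-\tfrac12\pi^2\delta^3\,32^{-j}.$$

For every $\delta>0$ both values are negative when $j$ is large. So $w^0$ is not a weak minimum.

## 2. Jacobi type conditions

### 2.1. A quadratic form with a parameter

Let us recall how Theorem 1 leads to a form with a Legendre term. Let $F(t)$ and $C(t)$ be Lipschitz and $CF$ symmetric; the latter is the necessary condition of Goh (1966). On $Z$, substitute $x=\xi+Fy$ in (4) and integrate $(C\xi,\dot y)$ and $(CFy,\dot y)$ by parts, using (9) with $d=0$. Then $\Omega$ becomes a continuous quadratic form in $(\xi(t_0),y,h)\in\mathbb R^n\times L_2\times\mathbb R^r$, where $h=y(t_1)$, and $\gamma$ becomes the squared norm.

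The triples arising from $Z$ are dense in this space. By Lemma 1b), we may treat $y\in L_2$ and $h$ as independent when testing the conditions of Theorem 1.

As in Dmitruk (2008), we take the case where the left endpoint is fixed and the cone is given by equalities. A fixed right endpoint reduces to this case by reversing time, since (7) shows that the orders $\gamma$ for the two directions of time are equivalent on $Z$.

Renaming $(\xi,y)$ as $(x,u)$ and starting the notation afresh, we reach the following setting. The triples $w=(x,u,h)$, with $u\in L_2$ and $h\in\mathbb R^q$, satisfy

$$\dot x=Ax+Bu,\qquad \Lambda x(t_1)+Nh=0\in\mathbb R^m.\tag{12}$$

For $\tau\in[t_0,t_1)$ put

$$\Omega_\tau(w)=g(x(t_1),h)+\int_\tau^{t_1}\omega(x,u)\,dt,$$

$$g(x,h)=(S_{xx}x,x)+2(S_{hx}x,h)+(S_{hh}h,h),\qquad \omega(x,u)=(Qx,x)+2(Px,u)+(Ru,u).$$

The matrices $A,B,Q,P,R$ are bounded measurable functions of $t$, and $Q,R,S_{xx},S_{hh}$ are symmetric.

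Let $\mathcal H_\tau$ be the space of triples that satisfy (12) on $[\tau,t_1]$ and have $x(\tau)=0$. Its norm is given by $\|w\|^2=|h|^2+\|u\|_2^2$. Extending $x$ and $u$ by zero embeds $\mathcal H_\tau$ into $\mathcal H=\mathcal H_{t_0}$. The question is the sign of $\Omega=\Omega_{t_0}$ on $\mathcal H$. Positive definiteness means that $\Omega(w)\ge a\|w\|^2$ for some $a>0$.

The assumptions are those of Dmitruk (2008).

**A0)** $R(t)$ is uniformly positive definite, and $(S_{hh}h,h)>0$ for all nonzero $h\in\ker N$.

**A1)** For each $\tau\in[t_0,t_1)$ the map $(u,h)\mapsto\Lambda x(t_1)+Nh$, where $\dot x=Ax+Bu$ and $x(\tau)=0$, is onto $\mathbb R^m$.

**A2)** On any nondegenerate interval, the system $-\dot\psi=A^*\psi$, $B^*\psi=0$ has only the zero solution. Equivalently, $\dot x=Ax+Bu$ is controllable on any such interval.

### 2.2. The Euler–Jacobi equation and the conjugate point

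The *Euler–Jacobi (EJ) equation* for $e=(x,u,h,\psi,\beta)$ consists of (12) and

$$-\dot\psi=A^*\psi-Qx-P^*u,\qquad B^*\psi=Px+Ru,\tag{13}$$

$$-\psi(t_1)=S_{xx}x(t_1)+S_{hx}^*h+\Lambda^*\beta,\qquad S_{hx}x(t_1)+S_{hh}h+N^*\beta=0.\tag{14}$$

No condition is imposed at the left end. A point $\tau\in[t_0,t_1)$ is *conjugate to* $t_1$ if some solution has $x(\tau)=0$ and $(u,h)\ne0$ on $[\tau,t_1]$.

The next theorem is the criterion of Dmitruk (2008, Sections 2.5 and 2.6).

**Theorem 2.** *Assume A0 and A1. Then the solutions of the EJ equation form a space of dimension $n$. Let $X(t)$ be the matrix of $x$-components of a basis. The conjugate points are the roots of $\det X$ in $[t_0,t_1)$, and if they exist, there is a largest one, $t^*$. Moreover:*

*a) if there are no conjugate points, then $\Omega$ is positive definite on $\mathcal H$;*

*b) if $t^*>t_0$ and A2 holds, then $\Omega$ takes negative values on $\mathcal H$;*

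*c) if $t^*=t_0$, then $\Omega\ge0$ on $\mathcal H$, and $\Omega(w)=0$ for some nonzero $w\in\mathcal H$.*

The original argument rests on the theory of Legendre forms on an expanding family of Hilbert spaces (Hestenes, 1951). We use instead the classical completion of the square due to Legendre, Clebsch and Picone; see Coppel (1971), or Hager (2024) for a recent scalar version. The parameter and the terminal constraints are handled by stopping this transformation a little before $t_1$.

### 2.3. The determinant equation

When a solution $e$ is substituted into $\Omega_\tau$, only its part $(x,u,h)$ is meant. Let $\tilde w$ satisfy (12) on $[\tau,t_1]$. By (13),

$$\frac d{dt}(\psi,\tilde x)=(Qx+P^*u,\tilde x)+(Px+Ru,\tilde u),$$

which is the integrand of the bilinear form $\Omega_\tau(e,\tilde w)$. By (14) and (12), the terminal part of this form is $-(\psi,\tilde x)(t_1)$. Therefore

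$$\Omega_\tau(e,\tilde w)=-(\psi(\tau),\tilde x(\tau)).\tag{15}$$

*The form is positive definite on a short interval.* Let $w\in\mathcal H_\sigma$ and $\delta=\sqrt{t_1-\sigma}$. Then $\|x\|_C\le c\delta\|w\|$. By (12), $h$ lies within $c\delta\|w\|$ of $\ker N$. So A0 gives

$$\Omega_\sigma(w)\ge(S_{hh}h,h)+\int_\sigma^{t_1}(Ru,u)\,dt-c\delta\|w\|^2\ge(a_0-c\delta)\|w\|^2,$$

where $a_0>0$ and $c$ do not depend on $\sigma$. Fix $\sigma\in(t_0,t_1)$ so that the last coefficient is positive. By (15), a solution with $x(\tau)=0$ has $\Omega_\tau(e)=0$. Hence $[\sigma,t_1)$ contains no conjugate points.

*The solution space $E$ has dimension at least $n$.* Substituting $u=R^{-1}(B^*\psi-Px)$ gives a linear homogeneous differential system for $(x,\psi)$. The solutions are therefore parametrized by the vectors $(x(t_1),h,\beta)\in\mathbb R^{n+q+m}$ that satisfy the last equations in (12) and (14). These are $m+q$ scalar equations.

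*A point $\tau<t_1$ is conjugate exactly when the map $e\mapsto x(\tau)$ is not injective on $E$.* We must check that a solution with $x(\tau)=0$ and $(u,h)=0$ on $[\tau,t_1]$ is zero. For such a solution, $x=0$ on this interval, $\psi(t_1)=-\Lambda^*\beta$, and $N^*\beta=0$. By (13), $(\psi,\tilde x)$ is constant there along every solution of $\dot{\tilde x}=A\tilde x+B\tilde u$. So $\beta$ is orthogonal to the image of the map in A1. Thus $\beta=0$, and $e=0$.

Since $\sigma$ is not conjugate, $E$ embeds into $\mathbb R^n$, and $\dim E=n$. The conjugate points are then the roots of the continuous function $\det X$ in $[t_0,t_1)$. They all lie in $[t_0,\sigma]$, so they form a compact set. This proves the first assertions of Theorem 2.

The equation $\det X(\tau)=0$ is equivalent to the determinant equation of order $n+q$ in Dmitruk (2008), since both say that a nonzero solution has $x(\tau)=0$.

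### 2.4. The sign of $\Omega$

*Proof of a).* Let $U(t)$ and $\Psi(t)$ be the matrices of $u$- and $\psi$-components of the chosen basis. By (15), $-(X^*\Psi)(t)$ is the matrix of the form $\Omega_t$ on $E$. Hence $X^*\Psi$ is symmetric, and its derivative is the matrix of the form $b\mapsto\omega(Xb,Ub)$.

Take $w\in\mathcal H$. On $[t_0,\sigma]$, where $X$ is invertible, put $b=X^{-1}x$ and $v=u-Ub$. Then

$$X\dot b=Bv,\qquad b(t_0)=0.\tag{16}$$

Using (16) and the second equation in (13), we get

$$\frac d{dt}(\Psi b,Xb)=\omega(x,Ub)+2(Px+RUb,v)=\omega(x,u)-(Rv,v).\tag{17}$$

Let $e\in E$ have coordinates $b(\sigma)$. The restriction of $w-e$ to $[\sigma,t_1]$ lies in $\mathcal H_\sigma$. By (15), $\Omega_\sigma(e,w-e)=0$ and

$$\Omega_\sigma(w)=\Omega_\sigma(w-e)-(\Psi b,Xb)(\sigma).$$

Combining this with the integral of (17), we obtain

$$\Omega(w)=\int_{t_0}^{\sigma}(Rv,v)\,dt+\Omega_\sigma(w-e).$$

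The right-hand side is at least a positive multiple of $\|v\|_2^2+\|w-e\|^2$, the last norm being that of $\mathcal H_\sigma$.

On the other hand, (16) gives $\|b\|_C\le c\|v\|_2$. Since $u=v+Ub$ on $[t_0,\sigma]$ and $w=(w-e)+e$ on $[\sigma,t_1]$, we have $\|w\|\le c(\|v\|_2+\|w-e\|)$. Thus $\Omega$ is positive definite.

*Proof of b).* Let $e=(x,u,h,\psi,\beta)$ be a solution that makes $t^*$ conjugate. Setting its $x$ and $u$ equal to zero on $[t_0,t^*]$ gives a nonzero $w^*\in\mathcal H$. By (15), $\Omega(w^*)=0$.

We have $\psi(t^*)\ne0$. Otherwise $x$, $\psi$ and $u$ would vanish identically. Then $h\ne0$, $Nh=0$ and $(S_{hh}h,h)=\Omega(w^*)=0$, contrary to A0.

By A2, some control on $[t_0,t^*]$ steers the state from $0$ to $\psi(t^*)$. By A1, it can be continued to $[t^*,t_1]$, with a suitable parameter, so as to give $\tilde w\in\mathcal H$. Then (15) yields

$$\Omega(w^*+s\tilde w)=-2s|\psi(t^*)|^2+s^2\Omega(\tilde w)<0$$

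for small $s>0$.

*Proof of c).* A solution that makes $t_0$ conjugate gives a nonzero $w\in\mathcal H$ with $\Omega(w)=0$, by (15). Part a), applied on $[\tau,t_1]$, shows that $\Omega\ge0$ on $\mathcal H_\tau$ for every $\tau\in(t_0,t_1)$. The pairs $(u,h)$ with $u=0$ near $t_0$ form a dense subspace of $L_2\times\mathbb R^q$. By Lemma 1b), the union of these $\mathcal H_\tau$ is dense in $\mathcal H$. Since $\Omega$ is continuous, $\Omega\ge0$ on $\mathcal H$. ∎

## References

ARONNA, M.S. (2018) Second order necessary and sufficient optimality conditions for singular solutions of partially-affine control problems. *Discrete Contin. Dyn. Syst. Ser. S* **11**; arXiv:1703.00875.

ARONNA, M.S., BONNANS, J.F., DMITRUK, A.V., LOTITO, P.A. (2012) Quadratic order conditions for bang-singular extremals. *Numer. Algebra Control Optim.* **2** (3), 511–546.

COPPEL, W.A. (1971) *Disconjugacy.* Lecture Notes in Mathematics **220**, Springer.

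DMITRUK, A.V. (1977) Quadratic conditions for a weak minimum for singular regimes in optimal control problems. *Dokl. Akad. Nauk SSSR* **233** (4), 523–526.

DMITRUK, A.V. (1978) *Quadratic order optimality conditions for singular extremals and a theory of related quadratic forms.* Candidate Dissertation, Moscow State University.

DMITRUK, A.V. (2008) Jacobi type conditions for singular extremals. *Control and Cybernetics* **37** (2).

GOH, B.S. (1966) Necessary conditions for singular extremals involving multiple control variables. *SIAM J. Control* **4** (4), 716–731.

HAGER, W.W. (2024) Second-order sufficient optimality conditions in the calculus of variations. arXiv:2412.17166.

HESTENES, M.R. (1951) Applications of the theory of quadratic forms in Hilbert space to the calculus of variations. *Pacific J. Math.* **1**, 525–581.

HOFFMAN, A.J. (1952) On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards* **49**, 263–265.

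LEVITIN, E.S., MILYUTIN, A.A., OSMOLOVSKII, N.P. (1978) Conditions of higher order for a local minimum in extremal problems with constraints. *Russian Math. Surveys* **33** (6), 97–168.

YAMABE, H. (1950) On an extension of the Helly's theorem. *Osaka Math. J.* **2** (1), 15–17.
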